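# A First-Moment Proof of the Truncation Bound for the Nested Dirichlet Process

Claude

*Autonomous unpublished manuscript*

In grouped data analysis, the nested Dirichlet process is commonly fitted after truncating its two stick-breaking constructions. This article gives a short proof of the total variation bound of Rodríguez, Dunson, and Gelfand (2008) for the resulting error. Truncation cannot lower the probability of any assignment of observations to retained atoms, so the error is controlled by the expected number of labels beyond the truncation levels. The only moment needed is the mean of a beta variable. The proof uses no coupling, no Jensen's inequality, and no division into cases. For fixed precision parameters and any baseline measure, it recovers the full theorem, allows unequal group sizes, and passes through a smaller bound.

KEY WORDS: Nested Dirichlet process; Nonparametric Bayes; Stick-breaking; Total variation; Truncation; Union bound.

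## 1. INTRODUCTION

The Dirichlet process (Ferguson 1973) is often handled in computation by keeping finitely many terms of its stick-breaking representation (Sethuraman 1994). Ishwaran and James (2001, 2002) justified this practice by bounding the error in terms of the probability that some observation uses an atom in the tail. Campbell, Huggins, How, and Broderick (2019) extended this principle to general discrete random measures and gained a factor of two.

The nested Dirichlet process (NDP) of Rodríguez, Dunson, and Gelfand (2008; henceforth RDG) has two such representations. One assigns centers to distributions, and the other assigns observations to atoms. Their theorem B.1 bounds the error from truncating both, with a proof adapted from Ishwaran and James. Related bounds exist for the common atoms model (Denti, Camerlenghi, Guindani, and Mira 2023) and for enriched Dirichlet process mixtures (Burns and Daniels 2023; Bhadra and Daniels 2026). Recently, Chakrabarti, Ni, Jiang, and Mallick (2026) invoked the argument of RDG to obtain the same bound for their nested atoms model.

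The bound of RDG is written in terms of a product over all labels, which suggests that a proof must control their joint distribution. Our purpose is to show that their marginal distributions suffice. The ingredients are standard, and the contribution is a shorter route to the full theorem.

Section 2 fixes notation. Section 3 proves the theorem and compares the argument with earlier ones. A numerical illustration appears in Section 4, and Section 5 notes some extensions. Posterior convergence is treated in the Appendix.

## 2. THE NESTED DIRICHLET PROCESS

Consider $J$ centers with $n_1,\ldots,n_J\ge1$ observations, and let $N=\sum_j n_j$. Fix $\alpha,\beta>0$ and a probability measure $H$. For $k,l\geq1$, take mutually independent sticks $v_k\sim\mathsf{beta}(1,\alpha)$ and $u_{lk}\sim\mathsf{beta}(1,\beta)$ and atoms $\theta^*_{lk}\sim H$. The weights are

$$
\pi_k=v_k\prod_{r<k}(1-v_r),\qquad w_{lk}=u_{lk}\prod_{r<l}(1-u_{rk}).
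$$

Under the NDP, center $j$ picks a label $\zeta_j$ using the weights $\pi_k$, and each of its observations picks a label $\xi_{ij}$ using the weights $w_{l\zeta_j}$. Thus, given the sticks and atoms, the *configuration* $c=(\zeta,\xi)$ has probability

$$
m(c)=\prod_{j=1}^J\Big(\pi_{\zeta_j}\prod_{i=1}^{n_j}w_{\xi_{ij}\zeta_j}\Big). \tag{1}
$$

It determines the parameters $\boldsymbol\theta=\boldsymbol\theta(c)$ through $\theta_{ij}=\theta^*_{\xi_{ij}\zeta_j}$. The data then have a probability density $p(\mathbf y|\boldsymbol\theta)$. Any further likelihood parameter is held fixed or integrated out against a proper, independent prior.

Write $a=\mathbb E(1-v_k)=\alpha/(1+\alpha)$ and $b=\mathbb E(1-u_{lk})=\beta/(1+\beta)$, with $a^\infty=b^\infty=0$. The distance between two probability measures is

$$
\|\mu-\nu\|=\int|d\mu-d\nu|=2\sup_A\{\mu(A)-\nu(A)\}.
$$

## 3. TRUNCATIONS

### 3.1 Definition and Error Bound

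**Definition 1.** For $K,L\in\{1,2,\ldots,\infty\}$, the $LK$ truncation is the model obtained by overwriting $v_K$ and every $u_{Lk}$ with 1. Nothing is overwritten at an infinite level.

This is the truncation used by RDG. Let $m^{LK}(c)$ denote (1) computed from the overwritten sticks, and let $P^{LK}_\theta$ and $P^{LK}_y$ be the resulting marginal laws of $\boldsymbol\theta$ and $\mathbf y$. The symbols $P_\theta$, $P_y$, and $\mathbb P$ refer to the untruncated model.

**Theorem 1.** For the model of Section 2 and any $K,L\in\{1,2,\ldots,\infty\}$, let $s=Ja^K+Nb^L$. Then

$$
\|P_y-P_y^{LK}\|\;\le\;\|P_\theta-P_\theta^{LK}\|\;\le\;2\min(1,s)\;\le\;\epsilon^{LK},
$$

where

$$
\epsilon^{LK}=4\left\{1-(1-a^{K-1})^J(1-b^{L-1})^N\right\}.
$$

Taking $n_j=n$ gives theorem B.1 of RDG. Its three cases are $L=\infty$, $K=\infty$, and both levels finite.

*Proof.* For the first inequality, put $\Delta=P_\theta-P^{LK}_\theta$. Then

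$$
\int\Big|\int p(\mathbf y|\boldsymbol\theta)\,\Delta(d\boldsymbol\theta)\Big|\,d\mathbf y\le\iint p(\mathbf y|\boldsymbol\theta)\,d\mathbf y\,|\Delta|(d\boldsymbol\theta)=\|\Delta\|.
$$

For the second, call $c$ *retained* if all $\zeta_j\le K$ and all $\xi_{ij}\le L$. Overwriting does not decrease $\pi_k$ for $k\le K$ or $w_{lk}$ for $l\le L$. Hence $m(c)\le m^{LK}(c)$ for every retained $c$. Summing over the retained $c$ with $\boldsymbol\theta(c)\in A$ and taking expectations gives $\mathbb P(\boldsymbol\theta\in A,\ c\text{ retained})\le P^{LK}_\theta(A)$. By the union bound,

$$
P_\theta(A)-P^{LK}_\theta(A)\le\sum_j\mathbb P(\zeta_j>K)+\sum_{i,j}\mathbb P(\xi_{ij}>L). \tag{2}
$$

Each term is the expected length of a leftover stick. By independence,

$$
\mathbb P(\zeta_j>K)=\mathbb E\prod_{k\le K}(1-v_k)=a^K,\qquad
\mathbb P(\xi_{ij}>L)=\sum_k\mathbb E(\pi_k)\,\mathbb E\prod_{l\le L}(1-u_{lk})=b^L.
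$$

The left side of (2) is therefore at most $\min(1,s)$ for every measurable $A$.

For the third, the inequality $1+x\le e^x$ gives

$$
(1-a^{K-1})^J(1-b^{L-1})^N\le e^{-Ja^{K-1}-Nb^{L-1}}\le e^{-s}\le\frac1{1+s}. \tag{3}
$$

Thus $\epsilon^{LK}\ge 4s/(1+s)\ge2\min(1,s)$. ∎

RDG follow their theorem with the corollary that the truncated posterior converges in distribution. The convergence also holds in total variation, as shown in the Appendix.

**Corollary 1.** Fix the model and the sample sizes, and suppose that $0<\int p(\mathbf y|\boldsymbol\theta)P_\theta(d\boldsymbol\theta)<\infty$. As $K,L\to\infty$, the posterior of $\boldsymbol\theta$ given $\mathbf y$ under the $LK$ truncation converges in total variation to the posterior under the NDP.

### 3.2 Comparing the Argument With Earlier Proofs

The approach of Ishwaran and James has two stages. It reduces the error to the probability of using a tail label, and then estimates the joint probability that no label is in the tail. RDG state that their proof, which appears in supplemental material, follows this approach. (We have not consulted that supplement, so the comparison here is with the method.) The idea of the reduction is due to Ishwaran and James, and the factor 2 in place of 4 already appears in Campbell et al. (2019). Our proof shortens the first stage and removes the second.

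The reduction can be carried out by coupling the two models. In the nested setting this takes some care, because a center with $\zeta_j>K$ moves to another distribution and its observations need new labels. The inequality $m\le m^{LK}$ on retained configurations makes such a construction unnecessary.

For the NDP, the second stage calls for a lower bound on a mixed moment of the form

$$
\mathbb P(c\text{ retained})=\mathbb E\prod_{j=1}^J\Big\{\sum_{k\le K}\pi_k\Big(\sum_{l\le L}w_{lk}\Big)^{n_j}\Big\}. \tag{4}
$$

The factors are dependent, because the centers share their weights. Applying Jensen's inequality at each level bounds (4) below by $(1-a^K)^J(1-b^L)^N$. This is somewhat more accurate than the union bound, although the two agree to first order in $s$. Inequality (3) shows that the theorem does not need the extra accuracy, so (4) never has to be considered.

Inequality (3) reflects a known fact: a union of dependent events is at most a constant times as likely as a union of independent events with the same probabilities. Kontorovich (2023) credits the constant 2 to Lai and de la Peña (2001) and the optimal constant $e/(e-1)$ to Chollete, de la Peña, and Klass (2023). The comparison through $e^{-s}$ is the one in the proof of Pinelis (2022), which Kontorovich reproduces.

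Finally, error estimates that are linear in the sample size are familiar for related priors (e.g., Burns and Daniels 2023; Denti et al. 2023). To recover the theorem of RDG, the top level must be counted once per *center*, as in (2). Counting it once per observation gives $Na^K$ in place of $Ja^K$. That is too weak, because $\epsilon^{LK}$ does not depend on the $n_j$ when $L=\infty$.

## 4. ILLUSTRATION

The hospital study of RDG has $J=51$ groups of unequal size, $N=3{,}077$, $K=35$, and $L=55$. Fix $\alpha=\beta=3$, a value in the upper tail of their hyperprior. Then $2s\approx.0051$, whereas $\epsilon^{LK}\approx.0137$. Counting both levels once per observation would give only $2N(a^K+b^L)\approx.26$.

## 5. DISCUSSION

We have derived the truncation bound for the NDP from a monotonicity property of the weights and the tail probabilities of single labels. The beta distributions and the independence assumptions entered the proof only in evaluating those two probabilities.

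Consequently, (2) holds for any joint distribution of weights and atoms, provided that the labels follow (1). It also holds for any truncation that keeps the retained atoms and does not decrease their weights, such as renormalization. In all of these cases $\|P_\theta-P_\theta^{LK}\|\le2\min(1,s)$, now with

$$
s=J\,\mathbb E\sum_{k>K}\pi_k+N\,\mathbb E\sum_k\pi_k\sum_{l>L}w_{lk}.
$$

This covers shared atoms and the more general stick-breaking priors suggested by RDG, whenever the weights sum to 1. For the NDP with a proper hyperprior on $(\alpha,\beta)$, it gives $s=J\,\mathbb E(a^K)+N\,\mathbb E(b^L)$.

## APPENDIX: POSTERIOR CONVERGENCE

Here we prove Corollary 1. A configuration $c$ partitions the $N$ observations according to the value of the pair $(\xi_{ij},\zeta_j)$. Let $q(\rho)$ and $q^{LK}(\rho)$ be the probabilities of a partition $\rho$ under the two models. Let $H_\rho$ be the law that assigns one independent draw from $H$ to each block of $\rho$. The atoms are iid and independent of the labels, so

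$$
P_\theta=\sum_\rho q(\rho)H_\rho,\qquad P^{LK}_\theta=\sum_\rho q^{LK}(\rho)H_\rho .
$$

Every $q(\rho)$ is positive. Indeed, $\rho$ arises when all $\zeta_j=1$ and the $\xi_{ij}$ number its blocks, and this configuration has $m(c)>0$ almost surely. There are finitely many partitions, so $q_0=\min_\rho q(\rho)>0$.

Apply the argument for (2) to the event that the partition equals $\rho$, and to its complement. This gives $|q(\rho)-q^{LK}(\rho)|\le s$. For large $K$ and $L$ we have $\eta=s/q_0<1$, and then, as measures,

$$
(1-\eta)P_\theta\le P^{LK}_\theta\le(1+\eta)P_\theta .
$$

In particular, the truncated posterior is well defined. Using the lower bound in the numerator of Bayes's formula and the upper bound in its denominator, we obtain

$$
P^{LK}_\theta(A|\mathbf y)\ge\frac{1-\eta}{1+\eta}\,P_\theta(A|\mathbf y)\ge P_\theta(A|\mathbf y)-2\eta
$$

for every measurable $A$. The distance between the two posteriors is thus at most $4s/q_0$, which tends to 0. ∎
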